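# Identifiability of Sparse Linear ODE Systems from a Dimension-Free Number of Discrete Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for identifying a linear ODE system in $d$ variables from one trajectory require at least $d+1$ observation times. We prove that for sparse systems the number needed does not depend on $d$. Suppose that the trajectory spans the state space and that each equation has at most $s$ terms. Then, for any sampling interval and almost all parameters, $s+2$ equally-spaced observations determine the causal graph among all systems that are at least as sparse. In general $s+1$ do not. Complex eigenvalues are allowed. We then show that large in-degrees need not be an obstacle. If the graph has all self-loops, is $k$-degenerate, and no variable has more than $\rho$ times as many parents as children, then $O(\rho k)$ observations suffice, however large its hubs are. This order is optimal. Both results use a general principle for linear dynamics: one additional observation turns local identifiability into global identifiability. We also treat aliasing, degraded observations and estimation from noisy replicates.

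## 1 Introduction

Linear ordinary differential equations (ODEs) $\dot x=Ax$ are a basic model for gene regulation, chemical kinetics and other processes on networks. The nonzero pattern of $A$ is the causal graph of the process. An estimate of this graph is meaningful only if the available measurements determine it.

Wang et al. (2024) proved that $d+1$ equally-spaced observations of one trajectory determine $A\in\mathbb R^{d\times d}$, provided that the trajectory spans $\mathbb R^d$ and the eigenvalues are real and distinct. For unrestricted matrices this count cannot be lowered. A time-course experiment, however, may measure thousands of variables at about ten time points, and its analysis relies on the sparsity of $A$.

It is not obvious that sparsity helps. Consecutive observations at interval $\Delta$ are related by $e^{A\Delta}$, which is usually dense and depends nonlinearly on $A$. The problem therefore does not split into sparse regressions for the individual rows. Yue et al. (2016b) single out the recovery of a sparse $A$ from a short, slowly sampled series as their main problem. We know of no earlier global identifiability theorem in this setting with a number of observations independent of $d$.

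This paper makes three contributions.

**Reduce global identifiability to a rank condition.** If $N$ observations identify a family of linear systems locally, then $N+1$ observations generically determine all later observations. This holds against every competing family with no more parameters.

**Determine the number of observations needed for sparse graphs.** For maximum in-degree $s<d$, the worst-case number is exactly $s+2$. For graphs with hubs we give a bound that is optimal up to a constant and does not involve the maximum degree. For example, a fixed number of observations identifies every planar network with self-loops and reciprocal edges.

**Extend the results to coefficients, degraded data and noisy data.** We characterize when the coefficients are determined as well as the graph, allow unknown aggregation and time scaling, and give a consistent estimator that uses only the same few time points.

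## 2 Identifiability Condition of Sparse Linear ODE Systems

We consider the system and observations

$$
\dot x(t)=Ax(t),\qquad x_j=x(j\Delta)=e^{Aj\Delta}x_0,\quad j=0,\dots,N-1,
\tag{1}
$$

where $\Delta>0$ and time is measured from the first observation.

A graph is a set $G\subset\{1,\dots,d\}^2$, and $(v,u)\in G$ denotes an edge $u\to v$. We write $\mathrm{Pa}(v)=\{u:(v,u)\in G\}$ and $\mathrm{Ch}(u)=\{v:(v,u)\in G\}$. A node with a self-loop counts among its own parents and children. Let $L_G$ be the space of real matrices that vanish outside $G$. The graph of a matrix $B$ is its support, and $\|B\|_0$ is its number of nonzero entries.

**Definition 1.** A *rival* of $(x_0,A)$ is a real matrix $B$ with $\|B\|_0\le\|A\|_0$ that generates the same $N$ observations from $x_0$. We say that *$N$ observations identify $G$* if, for Lebesgue-almost every $(x_0,A)\in\mathbb R^d\times L_G$, every rival has graph $G$ and satisfies $e^{B\Delta}=e^{A\Delta}$.

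In that case every sparsest matrix fitting the data has the true graph. A rival may have its nonzero entries anywhere and of any size. Some comparison of sparsity is unavoidable, because $N\le d$ observations impose fewer than $d^2$ equations on $B$. Rescaling $A$ shows that whether $N$ observations identify $G$ does not depend on $\Delta$.

We use the following conditions on $G$.

- **A1.** For some $(x_0,A)\in\mathbb R^d\times L_G$, the vectors $x_0,Ax_0,\dots,A^{d-1}x_0$ are linearly independent.
- **A2.** $G$ contains all self-loops.

A1 is the spanning condition of Stanhope et al. (2014). If it holds for one pair, it holds for almost all pairs. A2 implies A1: take a diagonal $A$ with distinct entries and $x_0=(1,\dots,1)$.

### 2.1 Identifiability Condition from the Rank of the Jacobian

For a family of $d\times d$ matrices $\Phi(\theta)$, define

$$
F_N(x,\theta)=\big(x,\ \Phi(\theta)x,\ \dots,\ \Phi(\theta)^{N-1}x\big).
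$$

**Theorem 2 (one more observation).** Let $\Phi(\theta)$ and $\Psi(\eta)$ be $C^1$ families of $d\times d$ matrices, indexed by open subsets of $\mathbb R^p$ and $\mathbb R^q$, with $q\le p$. For almost every $(x,\theta)$ at which $DF_N$ is injective, the following holds for all $\eta$:

$$
\Psi(\eta)^jx=\Phi(\theta)^jx\ \text{ for }0\le j\le N
\quad\Longrightarrow\quad
\Psi(\eta)^jx=\Phi(\theta)^jx\ \text{ for all }j\ge0 .
$$

Appendix A.1 gives the proof. It shows that the tangent space to the set of possible data defines a linear recurrence, and that both sequences must obey this recurrence.

From now on, $F_N$ refers to the family $\Phi(A)=e^{A\Delta}$ with $A\in L_G$.

**Corollary 3.** Assume A1. If $DF_N$ is injective at some point, then $N+1$ observations identify $G$. If it is injective at no point, then $N$ observations do not identify $G$.

The proof is in Appendix A.2. The rank condition involves only the true graph, yet it excludes all competing graphs. For each $G$ it determines the required number of observations to within one.

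### 2.2 Identifiability Condition for Bounded In-Degree

**Theorem 4.** Assume A1 and let $s\ge1$.

1. If every node has at most $s$ parents, then $s+2$ observations identify $G$.
2. Suppose that $s<d$ and that some nonempty set $U$ of nodes contains all its children and consists of nodes with exactly $s$ parents. Then, with $s+1$ observations, every $(x_0,A)$ in some nonempty open set has a rival with a different graph.

The proof is in Appendix A.3. Taking $U$ to be all nodes shows that $s+2$ is the exact threshold for every graph that satisfies A1 and has all in-degrees equal to $s<d$.

### 2.3 Identifiability Condition for Networks with Hubs

Theorem 4 gives little when a few nodes have very many parents. Methods that match derivatives face a real barrier here. Even if $\dot x$ is known exactly at the $N$ sampling times, each row of the equations $\dot x(j\Delta)=Bx_j$ has a solution with at most $N$ nonzero entries. The sparsest solution is therefore wrong at every node with more than $N$ parents.

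The observations themselves are not subject to this barrier. Call two distinct nodes *neighbours* if an edge joins them in either direction. For positive integers $k$ and $\rho$, consider the following condition.

- **A3.** The nodes can be numbered so that each has at most $k$ earlier neighbours (that is, $G$ is $k$-degenerate), and $|\mathrm{Pa}(v)|\le\rho\,|\mathrm{Ch}(v)|$ for every $v$.

**Theorem 5.** Under A2 and A3, $108\rho k+1$ observations identify $G$. Conversely, for all $\rho$, $k$ and $d>\rho k$, some graph satisfying A2 and A3 is not identified by $\rho k+1$ observations.

The proof is in Appendix A.4. The mechanism is that the children of a hub respond to it between the sampling times, so their sampled values record what the hub's own samples miss. To show that this information suffices, we construct a system in which each variable has its own exponential rate and selected children act as filters. Each filter passes only $O(\rho k)$ of the rates present in the hub. The Jacobian is injective at this special system, and Corollary 3 does the rest.

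### 2.4 Identifiability Condition for the Coefficients

Once $G$ and $e^{A\Delta}$ are known, the only remaining ambiguity is the choice of matrix logarithm, known as aliasing. Call a strongly connected component $C$ *saturated* if $(v,u)\in G$ whenever $u$ can reach $C$ and $v$ can be reached from $C$. Paths of length zero are allowed here. Let $A_C$ be the diagonal block of $A$ on $C$.

**Proposition 6.** Assume A2. For almost every $A\in L_G$, there is a matrix $B\in L_G$ with $B\ne A$ and $e^{B\Delta}=e^{A\Delta}$ if and only if $A_C$ has a nonreal eigenvalue for some saturated component $C$.

The proof is in Appendix A.5. In particular, under A2, Theorems 4 and 5 identify $A$ itself whenever $G$ is strongly connected and has at least one missing edge.

### 2.5 Identifiability Condition from Degraded Observations

For a compactly supported probability measure $\mu$, define the aggregated observations

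$$
\tilde x_j=\int x(j\Delta+t)\,\mu(dt).
$$

These include the block averages studied by Wang et al. (2024). An unknown time scaling corresponds to an unknown $\Delta$.

**Corollary 7.** Fix $\mu$ and $\Delta$, and suppose that $N$ observations identify $G$. For almost every $(x_0,A)$ the following holds. If a system $(x_0',B)$ with $\|B\|_0\le\|A\|_0$ produces the same $\tilde x_0,\dots,\tilde x_{N-1}$ under some $\mu'$ and $\Delta'>0$, then $B$ has graph $G$ and $e^{B\Delta'}=e^{A\Delta}$.

The proof is in Appendix A.6.

## 3 Asymptotic Properties of the Penalized NLS Estimator

**Measurement model.** Each of the $N$ time points is measured $n$ times, giving $Y_{jl}=e^{A^*j\Delta}x_0^*+\epsilon_{jl}$. Write $\theta^*=(x_0^*,A^*)$.

- **A4.** The parameter space $\Theta\subset\mathbb R^d\times\mathbb R^{d\times d}$ is compact and contains $\theta^*$ in its interior.
- **A5.** The errors are independent and identically distributed, with mean zero and finite covariance $\Sigma$.

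**Estimator.** Let $\bar Y\in\mathbb R^{Nd}$ stack the averages over replicates, and extend $F_N$ to all matrices by (1). The penalized nonlinear least squares (NLS) estimator $\hat\theta_n=(\hat x_0,\hat A)$ is a measurable minimizer over $\Theta$ of

$$
\|\bar Y-F_N(x_0,A)\|_2^2+\frac{\log n}{n}\|A\|_0 .
\tag{2}
$$

**Theorem 8.** Assume A1, and suppose that $N$ observations identify $G$. For almost every $\theta^*\in\mathbb R^d\times L_G$, the following hold under A4 and A5 as $n\to\infty$.

1. The graph of $\hat A$ equals $G$ with probability tending to one.
2. Suppose also that $A^*$ is its only rival, and put $J=DF_N(\theta^*)$ on $\mathbb R^d\times L_G$. Then, in the coordinates of this space,

$$
\sqrt n(\hat\theta_n-\theta^*)\xrightarrow{d}\mathcal N\big(0,\ (J^\top J)^{-1}J^\top(I_N\otimes\Sigma)J(J^\top J)^{-1}\big).
$$

The proof is in Appendix A.7. The limit is taken for fixed $d$. It is the number of time points that is dimension-free; we make no such claim for the number of replicates.

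## 4 Examples

The table applies the theorems to graphs with all self-loops. In its last four rows the graphs are connected and every edge is reciprocated, so $\rho=1$.

| Graph | Parameter | Observations needed |
|---|---|---|
| Directed ring, $d\ge3$ | $s=2$ | exactly $4$ |
| Periodic square lattice, side at least $3$ | $s=5$ | exactly $7$ |
| Any tree | $k=1$ | at most $109$ |
| Any planar graph | $k=5$ | at most $541$ |
| Preferential attachment, at most $k$ links per new node | $k$ | at most $108k+1$ |

In each case $A$ is identified too, unless the graph is complete. The star shows the gap from derivative matching. Its centre has $d$ parents, so the derivative equations need at least $d$ sampling times, whereas $109$ observations of the state suffice for every $d$.

## 5 Related Work

### 5.1 Identifiability Analysis of Linear ODE Systems

Stanhope et al. (2014) and Qiu et al. (2022) study identifiability from a single trajectory, and Wang et al. (2024) is the starting point of this paper. Petrica and Popescu (2024) study local identifiability from discrete observations and remove aliasing with an observation off the grid. Gong (2026) gives a Jacobian certificate for local identifiability in discrete time. The global results in these works use observations that span the state space.

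Casolo et al. (2025) show that very sparse random matrices often violate A1. Boullé et al. (2026) prove a zero-one law for identification within a dictionary of terms. Both assume that the whole trajectory is observed. Sontag (2002) proves that $2r+1$ generic experiments suffice for an analytic model with $r$ parameters, a count that here grows with $d$.

### 5.2 Sparse Network Reconstruction and Aliasing

Sparse regression methods for ODEs obtain separate equations for the rows from estimated derivatives or integrals (Brunton et al., 2016; Chen et al., 2017; Schaeffer et al., 2018). This requires closely spaced samples.

Aliasing was analysed by Phillips (1973) and Blevins (2017), who remove it with about $d/2$ known linear restrictions. Yue et al. (2016a,b) propose choosing the sparsest logarithm of $e^{A\Delta}$ and study its uniqueness. We use their selection principle. Our main difficulty comes earlier, since with $N\le d$ observations the matrix $e^{A\Delta}$ cannot be read from the data.

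### 5.3 Connection between Local and Global Identifiability

The first step in the proof of Theorem 2 compares tangent spaces at a generic data point. This idea is standard in rigidity theory (Connelly, 2005) and in tensor decomposition, where Casarotti and Mella (2023) also deduce identifiability from a rank condition. The step specific to dynamics is to read the tangent space as a recurrence.

## 6 Conclusion

For the graphs considered here, the number of observations needed to identify a sparse linear ODE system depends on local sparsity and not on the dimension. In the worst case it is exactly $s+2$ for in-degree $s<d$, and of order $\rho k$ for networks with hubs.

These are generic uniqueness results. They do not bound the conditioning of the problem or provide an efficient algorithm for minimizing (2). The constant $108$ has not been optimized, and an exact combinatorial formula for the rank condition in Corollary 3 remains open.

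## Appendix A. Detailed Proofs

Except in A.6, we take $\Delta=1$. We use two elementary facts repeatedly. A nonzero analytic function on a connected open set vanishes only on a null set. If linear maps converge to an injective map after their rows and columns are rescaled, then they are eventually injective.

### A.1 Proof of Theorem 2

Adding dummy parameters, we may assume $q=p$. Put $m=d+p$ and $F=F_{N+1}$, and let $\tilde F$ be the corresponding map for $\Psi$. Both maps are defined on open subsets of $\mathbb R^m$.

**Step i: the tangent space of a competitor lies in the true one.** The set where $DF_N$ is injective is open, and $F$ is an immersion on it. By the local immersion theorem, it is covered by countably many open sets $U$ with the following property. There are $C^1$ coordinates $(\alpha,\gamma)$ on an open set $O\supset F(U)$ such that

$$
\alpha(F(\omega))=\omega,\qquad \gamma(F(\omega))=0\qquad(\omega\in U).
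$$

In particular, $\ker D\gamma(F(\omega))=\operatorname{range}DF(\omega)$.

Fix one such $U$. Let $Z$ be the set of points of $\tilde F^{-1}(O)$ at which $\gamma\circ\tilde F$ vanishes but its derivative does not. Then $Z$ lies in finitely many $C^1$ hypersurfaces, one for each component of $\gamma$, so it is null. The $C^1$ map $\alpha\circ\tilde F$ acts between spaces of the same dimension $m$. Hence the image of $Z$ under this map is null as well.

Take $\omega=(x,\theta)\in U$ outside this image, and suppose $\tilde F(x,\eta)=F(\omega)$. Then $(x,\eta)\notin Z$, so $D(\gamma\circ\tilde F)(x,\eta)=0$. Therefore

$$
\operatorname{range}D\tilde F(x,\eta)\subset T:=\operatorname{range}DF(\omega).
$$

**Step ii: $T$ defines a recurrence.** Write $\Phi=\Phi(\theta)$ and $\Psi=\Psi(\eta)$. Differentiating with respect to the initial state shows that, for every $y\in\mathbb R^d$,

$$
(y,\Phi y,\dots,\Phi^Ny)\in T,\qquad (y,\Psi y,\dots,\Psi^Ny)\in T .
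$$

Take $y=\Phi^jx$ in the first vector and $y=\Psi^jx$ in the second. The differences $e_j=\Psi^jx-\Phi^jx$ then satisfy $(e_j,\dots,e_{j+N})\in T$ for every $j\ge0$.

Since $DF_N(\omega)$ is injective, an element of $T$ whose first $N$ blocks vanish is zero. Starting from $e_0=\dots=e_N=0$, induction gives $e_j=0$ for all $j$. ∎

### A.2 Proof of Corollary 3

Let $P_\lambda$ denote the spectral projector of $A$ for the eigenvalue $\lambda$.

**Lemma 9.** Under A1, almost every $(x_0,A)\in\mathbb R^d\times L_G$ has the following properties.

(a) The vectors $e^{jA}x_0$, $j\ge0$, span $\mathbb R^d$.

(b) Every $B$ with $e^B=e^A$ has the form $B=A+2\pi i\sum_\lambda m_\lambda P_\lambda$ with integers $m_\lambda$.

(c) The graph of every such $B$ contains $G$.

*Proof.* Call $A$ exceptional if two of its eigenvalues differ by a nonzero element of $2\pi i\mathbb Z$, or if some matrix of the form in (b) vanishes at an entry where $A$ does not. The exceptional set is a countable union of semialgebraic sets, so it is measurable. The projectors of $cA$ do not depend on $c>0$, so each ray contains only countably many exceptional matrices. The exceptional set is therefore null.

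We may thus assume that $A$ is not exceptional, that its graph is $G$, and that $x_0$ is a cyclic vector for $A$.

The exponential is injective on the spectrum of $A$ and has nonzero derivative. Applying its local inverses shows that $A$ is a polynomial in $e^A$. The span in (a) is then $A$-invariant and contains $x_0$, which proves (a).

If $e^B=e^A$, then $B$ commutes with $e^A$ and hence with $A$. Because $A$ has a cyclic vector, $B$ is a polynomial in $A$. Also $e^{B-A}=I$, so $B-A$ is diagonalizable with eigenvalues in $2\pi i\mathbb Z$. A diagonalizable polynomial in $A$ is scalar on each generalized eigenspace of $A$. This proves (b), and (c) follows because $A$ is not exceptional. ∎

Suppose that $DF_N$ is injective somewhere. By analyticity it is injective almost everywhere. Every rival lies in one of the finitely many spaces $L_H$ with $|H|=|G|$. Apply Theorem 2 to the exponential on $L_G$ and on each $L_H$. For almost every $(x_0,A)$, every rival for $N+1$ observations then satisfies $e^{jB}x_0=e^{jA}x_0$ for all $j$. By (a), $e^B=e^A$. By (c) and $\|B\|_0\le|G|$, the graph of $B$ is $G$.

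Suppose instead that $DF_N$ is nowhere injective. Its rank is locally constant near almost every point. The constant rank theorem then gives uncountably many rivals in $L_G$. By (b), only countably many of them satisfy $e^B=e^A$. ∎

### A.3 Proof of Theorem 4

**Step i: a base point.** Take a pair as in A1. The coordinates of its trajectory $x(t)$ are linearly independent analytic functions. The Wronskian of any nonempty subset of them is therefore not identically zero. Choose a time at which all these Wronskians are nonzero, and use the state at that time as the initial state $x$. Then

$$
\big[(A^jx)_u\big]_{u\in S,\ 0\le j<|S|}\quad\text{is invertible for every nonempty set }S\text{ of nodes.}
\tag{3}
$$

Consequently, if $E$ has at most $s$ nonzero entries in each row and $EA^jx=0$ for $0\le j<s$, then $E=0$.

**Step ii: sufficiency.** Put $\Phi=e^{\varepsilon A}$, and let

$$
K_\varepsilon(E)=\int_0^1e^{\varepsilon A(1-t)}Ee^{\varepsilon At}\,dt
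$$

be the derivative of the exponential at $\varepsilon A$. At $(x,\varepsilon A)$, the map $DF_{s+1}$ sends $(\xi_0,E)$ to $(\xi_0,\dots,\xi_s)$, where $\xi_{j+1}=\Phi\xi_j+K_\varepsilon(E)\Phi^jx$. Its kernel is given by $\xi_0=0$ and

$$
K_\varepsilon(E)\Big(\frac{\Phi-I}{\varepsilon}\Big)^jx=0,\qquad 0\le j<s .
$$

As $\varepsilon\to0$, these equations converge to $EA^jx=0$, which force $E=0$. So $DF_{s+1}$ is injective for small $\varepsilon>0$, and Corollary 3 proves part 1.

**Step iii: necessity.** Choose $v\in U$ and a set $S\ne\mathrm{Pa}(v)$ of size $s$. Form $H$ from $G$ by replacing the parents of $v$ with $S$. Let $B$ agree with $A$ in the rows outside $U$, and let its rows in $U$ be supported in $H$. This leaves $s|U|$ free entries.

No node outside $U$ has a parent in $U$. The coordinates outside $U$ therefore evolve identically under $\varepsilon A$ and $\varepsilon B$. Taking finite differences, the two systems share $s+1$ observations exactly when

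$$
\Big[\Big(\frac{e^{\varepsilon B}-I}{\varepsilon}\Big)^jx-\Big(\frac{e^{\varepsilon A}-I}{\varepsilon}\Big)^jx\Big]_U=0,\qquad 1\le j\le s .
\tag{4}
$$

These $s|U|$ equations extend analytically to $\varepsilon=0$, where they read $[B^jx-A^jx]_U=0$.

By (3), changing only row $v$ of $A$ gives an admissible $B_0$ with $(B_0-A)A^jx=0$ for $j<s$. This $B_0$ solves (4) at $\varepsilon=0$.

The variation $\xi_j$ of $B^jx$ at $B_0$ in an admissible direction $E$ satisfies $\xi_0=0$ and $\xi_{j+1}=B_0\xi_j+EA^jx$ for $j<s$. It vanishes outside $U$. If $\xi_1,\dots,\xi_s$ also vanish on $U$, then $E=0$ by Step i. The derivative of (4) in the free entries is thus invertible.

By the implicit function theorem, (4) is solvable for a fixed small $\varepsilon>0$ and all $(x,A)$ near the base point. On the open subset where $A$ has graph $G$, the matrix $\varepsilon B$ is a rival of $(x,\varepsilon A)$ with a different graph. ∎

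### A.4 Proof of Theorem 5

For the lower bound, let $U$ be a complete graph on $k$ nodes. Add $(\rho-1)k$ nodes, each with an edge to every node of $U$, and then $d-\rho k$ isolated nodes. Include all self-loops. Numbering $U$ first verifies A3. Theorem 4, part 2, applies with $s=\rho k$.

For the upper bound, put $\kappa=\rho k$ and $r=54\kappa$, and number the nodes as in A3. By Corollary 3, it suffices to find one point at which $DF_{2r}$ is injective. In this proof $y(v)$ denotes coordinate $v$ of a vector $y$.

We use the theorem of Beck and Fiala (1981) in the following form. *If each element of a finite set belongs to at most $k$ members of a family of subsets, then the set can be split into two parts so that each member $S$ has between $|S|/2-k$ and $|S|/2+k$ elements in each part.*

**Step i: reduction to an algebraic system.** The map $DF_{2r}$ sends $(\xi_0,E)$ to the values at $t=0,\dots,2r-1$ of the solution of $\dot\xi=A\xi+Ex(t)$ that starts at $\xi_0$.

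Take $A\in L_G$ lower triangular, with distinct diagonal entries $a_1,\dots,a_d$. Let $\psi_u$ be the eigenvector for $a_u$ with $\psi_u(u)=1$. It vanishes at the nodes before $u$. Its entries are rational in $A$, with denominators that are products of differences $a_u-a_v$.

Choose $x_0=\sum_u\tau^u\psi_u$. As $\tau\to\infty$, coordinate $u$ of $\tau^{-u}x(t)$ converges to $e^{a_ut}$, locally uniformly in $t$. Write column $u$ of $E$ as $\tau^{-u}\delta_u$, where $\delta_u$ is supported on $\mathrm{Ch}(u)$. It then suffices to prove injectivity for the limiting equation

$$
\dot\xi=A\xi+\sum_u\delta_ue^{a_ut}.
$$

Since the eigenvalues are simple, every solution has the form

$$
\sum_u(y_u+t\beta_u\psi_u)e^{a_ut},\qquad\text{where }(a_uI-A)y_u+\beta_u\psi_u=\delta_u ,
$$

for some $y_u\in\mathbb R^d$ and $\beta_u\in\mathbb R$. We therefore need the following system, with $z_u=e^{a_u}$, to have only the zero solution:

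$$
\big[(a_uI-A)y_u+\beta_u\psi_u\big](v)=0\quad\text{whenever }u\notin\mathrm{Pa}(v),
\tag{5}
$$

$$
\sum_u(y_u+j\beta_u\psi_u)z_u^j=0,\qquad 0\le j<2r .
\tag{6}
$$

The minors of this system are polynomials in $z$ with coefficients rational in $A$. The functions $\exp(\sum_un_ua_u)$, for distinct integer vectors $(n_u)$, are linearly independent over the rational functions. A minor that is not identically zero in $(A,z)$ thus remains so after the substitution $z_u=e^{a_u}$. We may therefore choose $z$ independently of $A$.

**Step ii: colours and cells.** Let $D(v)=\{w\in\mathrm{Ch}(v):w>v\}$. Call $v$ *heavy* if $|D(v)|\ge20k$, and *light* otherwise. Since $|\mathrm{Ch}(v)|\le|D(v)|+k+1$, condition A3 gives

$$
|\mathrm{Pa}(v)|\le21\kappa\quad(v\text{ light}),\qquad
|\mathrm{Pa}(v)|\le1.1\rho|D(v)|\quad(v\text{ heavy}).
\tag{7}
$$

For heavy $v$, count the pairs $(w,u)$ with $w\in D(v)$ and $u\in\mathrm{Pa}(v)\cap\mathrm{Pa}(w)$. At most $(k+1)|D(v)|$ of them have $u\le w$, and at most $k|\mathrm{Pa}(v)|$ have $u>w$. The total is at most $3.1\kappa|D(v)|$. Hence

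$$
D'(v)=\{w\in D(v):|\mathrm{Pa}(v)\cap\mathrm{Pa}(w)|\le7\kappa\}
$$

contains at least half of $D(v)$.

Each node lies in at most $k$ of the sets $D'(v)$. The Beck–Fiala theorem therefore splits the nodes into two *colours* $V_0,V_1$ such that, for heavy $v$ and $c\in\{0,1\}$,

$$
|D'(v)\setminus V_c|\ge|D(v)|/4-k\ge|D(v)|/5 .
\tag{8}
$$

For heavy $v$, let $2^{h(v)}$ be the largest power of two not exceeding $|D(v)|/(5k)$. Let $h_*$ be the largest $h(v)$, or $0$ if no node is heavy.

We next build a binary hierarchy of *cells*, independently of the colours. The cell of depth zero is the set of all nodes. Each node lies in at most $k$ of the sets $P(v)=\{u\in\mathrm{Pa}(v):u>v\}$. Split each cell in two by applying the Beck–Fiala theorem to its intersections with these sets, and continue to depth $h_*$.

The cells of depth $h$, which may be empty, are labelled by words in $\{0,1\}^h$. Let $b(u)$ be the word of the cell of depth $h_*$ that contains $u$. By induction, a cell of depth $h$ contains at most $2^{-h}|P(v)|+2k$ elements of $P(v)$. Using (7) and $2^{h(v)}>|D(v)|/(10k)$, every cell $Q$ of depth $h(v)$ satisfies

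$$
|\mathrm{Pa}(v)\cap Q|\le11\kappa+2k+(k+1)\le15\kappa .
\tag{9}
$$

**Step iii: separation of the colours.** Set $z_u=u$ on $V_0$ and $z_u=Zu$ on $V_1$, and rescale the unknowns indexed by $V_1$ by $Z^{1/2-r}$. Their contribution to equation $j$ of (6) then carries the factor $Z^{j-r+1/2}$. Divide the equations with $j\ge r$ by this factor, and let $Z\to\infty$.

The system splits into two systems $\mathcal S_0$ and $\mathcal S_1$. Here $\mathcal S_c$ consists of (5) for $u\in V_c$, together with

$$
\sum_{u\in V_c}(y_u+j\beta_u\psi_u)\,u^j=0,\qquad cr\le j<(c+1)r .
\tag{10}
$$

The coefficients of $\mathcal S_c$ are rational in $A$. They are defined whenever $a_u\ne a_v$ for all $u\in V_c$ and $v\ne u$. If each $\mathcal S_c$ is injective at some such $A$, then both are injective at a generic lower triangular $A\in L_G$. We may thus use different matrices for the two colours. Fix $c$ from now on.

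**Step iv: a forest of readers.** Each node lies in at most $k$ of the sets $D'(v)\setminus V_c$. By (8), the union of these sets over any family of heavy nodes has at least $\sum2^{h(v)}$ elements. Hall's theorem gives pairwise disjoint sets

$$
R(v)\subset D'(v)\setminus V_c,\qquad |R(v)|=2^{h(v)} .
$$

We call their elements the *readers* of $v$.

Match the readers $w\in R(v)$ bijectively with the cells $Q_w$ of depth $h(v)$. Call $u\in\mathrm{Pa}(v)$ *masked at $v$* if $u\in Q_w\cap\mathrm{Pa}(w)$ for some $w\in R(v)$. Under a uniformly random bijection, the expected number of masked parents is

$$
2^{-h(v)}\sum_{w\in R(v)}|\mathrm{Pa}(v)\cap\mathrm{Pa}(w)|\le7\kappa .
$$

Fix a bijection with at most $7\kappa$ masked parents.

We now define a forest and sets $I(w)$, taking the nodes $w$ in increasing order. If $w\in R(v)$ and $|I(v)\cap Q_w|\le15\kappa$, *attach* $w$ to $v$ and put

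$$
I(w)=Q_w\cap\big(\mathrm{Pa}(v)\cup I(v)\big).
$$

In every other case, make $w$ a root and put $I(w)=\emptyset$. The set $I(w)$ will record the rates that $w$ inherits through the forest.

By (9), $|I(w)|\le30\kappa$ for all $w$. Cells of equal depth are disjoint, so at most one reader of each heavy node is unattached. Let $o(w)$ be the root of the tree containing $w$. Every node of $V_c$ is a root, since readers lie outside $V_c$.

**Step v: readers act as filters.** For $u\in V_c$, set

$$
a_u=\sum_{l=1}^{h_*}b_l(u)\varepsilon^{2l}+u\,\varepsilon^{2h_*+2}.
$$

If $w$ is attached to $v$, and $Q_w$ has the word $(b_1,\dots,b_h)$, set

$$
a_w=\sum_{l=1}^hb_l\varepsilon^{2l}-\varepsilon^{2h+1},\qquad A_{wv}=\varepsilon^{2h+1}.
$$

Set all other diagonal entries to $1$ and all other off-diagonal entries to $0$. This matrix is lower triangular and lies in $L_G$, and $\mathcal S_c$ is defined at it for small $\varepsilon>0$.

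Let $u\in V_c$, and let $w$ be attached to $v$. If $u\in Q_w$, then $a_u-a_w=\varepsilon^{2h+1}(1+O(\varepsilon))$. Otherwise $|a_u-a_w|\ge\varepsilon^{2h}/2$ for small $\varepsilon$. Hence

$$
g_{wu}:=\frac{A_{wv}}{a_u-a_w}\longrightarrow\mathbf 1\{u\in Q_w\}\qquad(\varepsilon\to0).
$$

The eigenvector equation gives $\psi_u(w)=g_{wu}\psi_u(v)$, and $\psi_u$ vanishes at every root other than $u$. So $\psi_u$ is supported on the tree rooted at $u$ and has a finite limit.

Of the equations (5) at a node $w$, keep only those with $u\ne o(w)$, and divide each by $a_u-a_w$. As $\varepsilon\to0$ they become, for $u\in V_c\setminus(\mathrm{Pa}(w)\cup\{o(w)\})$,

$$
y_u(w)=
\begin{cases}
\mathbf 1\{u\in Q_w\}\,y_u(v)&\text{if }w\text{ is attached to }v,\\
0&\text{if }w\text{ is a root.}
\end{cases}
\tag{11}
$$

It remains to show that (11) and the limit of (10) have only the zero solution.

**Step vi: injectivity of the limit.** Induction from the roots, using (11), shows that

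$$
y_u(v)=0\quad\text{unless}\quad u\in\mathrm{Pa}(v)\cup I(v)\cup\{o(v)\}.
\tag{12}
$$

We now prove, by decreasing induction on $v$, that $y_u(v)=0$ for all $u\in V_c$, and that $\beta_v=0$ if $v\in V_c$. We first bound the number of indices $u\ne o(v)$ with $y_u(v)\ne0$.

If $v$ is light, (7) and (12) leave at most $21\kappa+30\kappa$ such indices.

If $v$ is heavy, each attached reader $w$ comes after $v$, so $y_u(w)=0$ for all $u$. By (11), $y_u(v)=0$ for $u\in Q_w\setminus(\mathrm{Pa}(w)\cup\{o(v)\})$. In view of (12), each remaining index is of one of three kinds:

- an element of $I(v)$, of which there are at most $30\kappa$;
- a parent of $v$ in the cell of an unattached reader, at most $15\kappa$;
- a parent masked at $v$, at most $7\kappa$.

In both cases at most $52\kappa$ indices remain.

Write $o=o(v)$. Coordinate $v$ of the left side of (10) is then a combination of the sequences $u^j$ for these indices, together with $o^j$ and $jo^j$. These are at most $52\kappa+2\le r$ linearly independent sequences. They span the solutions of a linear recurrence of order at most $r$ with nonzero characteristic roots. The combination vanishes at $r$ consecutive values of $j$, so all its coefficients vanish.

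Thus $y_u(v)=0$ for all $u\in V_c$. If $v\in V_c$, then $o=v$ and the coefficient of $jv^j$ is $\beta_v\psi_v(v)=\beta_v$, so $\beta_v=0$. This completes the induction.

Hence $\mathcal S_c$ is injective for small $\varepsilon$. Steps iii and i give a point at which $DF_{2r}$ is injective, and $2r+1=108\rho k+1$. ∎

### A.5 Proof of Proposition 6

Let $\mathcal D$ be the set of complex matrices supported in $G$ that have simple spectrum. By A2 it contains diagonal matrices. It is thus the complement of a proper complex algebraic set, so it is connected and contains almost every real $A\in L_G$. On $\mathcal D$, each eigenvalue belongs to exactly one block $A_C$.

**Sufficiency.** Let $C$ be saturated, and let $\lambda$ be a nonreal eigenvalue of $A_C$. Its right eigenvector is supported on the nodes reachable from $C$, and its left eigenvector on the nodes that reach $C$. Hence $P_\lambda$ is supported in $G$. The real matrix $B=A+2\pi i(P_\lambda-P_{\bar\lambda})$ has the required properties.

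**Necessity.** By Lemma 9, $B=A+2\pi iM$ with $M=\sum_\lambda m_\lambda P_\lambda$ supported in $G$. Since $B$ is real, $m_{\bar\lambda}=-m_\lambda$. Since $B\ne A$, the integers $m_\lambda$ differ on some conjugate pair of nonreal eigenvalues. This pair belongs to one block $A_C$. We show that $C$ is saturated.

The projectors are locally holomorphic on $\mathcal D$. Use countably many neighbourhoods and integer vectors, and discard the real zeros of those entries of $M$ that do not vanish identically. This removes a null set. We may then assume that $M$ is supported in $G$ throughout a complex neighbourhood of $A$.

Continue $M$ along a path in $\mathcal D$ to a diagonal matrix. It remains supported in $G$, and every eigenvalue stays in its block. Near the endpoint the eigenvalues are labelled by nodes. This gives an integer function $m$ on the nodes that is not constant on $C$.

Take a simple path $u=v_0\to\dots\to v_\ell=v$. Restrict to nearby matrices whose off-diagonal entries equal a small $\varepsilon$ on the path and vanish elsewhere. Entry $(v,u)$ of the resolvent at $\zeta$ is $\varepsilon^\ell/\prod_t(\zeta-a_{v_t})$, so

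$$
M_{vu}=\varepsilon^\ell\sum_{t=0}^\ell\frac{m(v_t)}{\prod_{t'\ne t}(a_{v_t}-a_{v_{t'}})} .
$$

This rational function has a pole along $a_{v_t}=a_{v_{t'}}$ whenever $m(v_t)\ne m(v_{t'})$. Therefore $(v,u)\in G$ whenever $m$ is not constant on the path.

Now let $u\ne v$, where $u$ reaches $C$ and $v$ is reachable from $C$. If $m(u)\ne m(v)$, any simple path from $u$ to $v$ gives $(v,u)\in G$. Otherwise choose $w\in C$ with $m(w)\ne m(u)$. By the first case, $u\to w$ and $w\to v$ are edges, and this path gives $(v,u)\in G$. Together with A2, this shows that $C$ is saturated. ∎

### A.6 Proof of Corollary 7

Put $K(A)=\int e^{At}\mu(dt)$, so that $\tilde x_j=e^{Aj\Delta}K(A)x_0$. The function $\det K(A)$ is analytic and equals $1$ at $A=0$. Hence $K(A)$ is invertible for almost every $A\in L_G$. By Fubini's theorem, $(K(A)x_0,A)$ lies outside the exceptional set of Definition 1 for almost every $(x_0,A)$.

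The competing system gives $\tilde x_j=e^{Bj\Delta'}\tilde x_0$. So $(\Delta'/\Delta)B$ is a rival of $(K(A)x_0,A)$, and the conclusion follows. ∎

### A.7 Proof of Theorem 8

A minimizer exists because (2) is lower semicontinuous and $\Theta$ is compact. We have $\|\bar Y-F_N(\theta^*)\|_2^2=O_p(1/n)$. Comparing (2) at $\hat\theta_n$ and $\theta^*$ shows that $\|\hat A\|_0\le|G|$ with probability tending to one. It also shows that $F_N(\hat\theta_n)\to F_N(\theta^*)$ in probability.

Let $\Theta_0=\{\theta\in\Theta:\|A\|_0\le|G|\}$. This set is compact. So is the subset on which the graph differs from $G$, since that means some entry in $G$ is zero. By Definition 1, $F_N\ne F_N(\theta^*)$ on this subset. This proves part 1.

Under the hypothesis of part 2, $\theta^*$ is the only point of $\Theta_0$ with the image $F_N(\theta^*)$. Compactness gives $\hat\theta_n\to\theta^*$ in probability. With probability tending to one, $\hat\theta_n$ is then an interior local minimizer of the squared error on $\mathbb R^d\times L_G$, so

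$$
DF_N(\hat\theta_n)^\top\big(\bar Y-F_N(\hat\theta_n)\big)=0 .
$$

By Corollary 3 and analyticity, $J$ is injective for almost every $\theta^*$. A Taylor expansion yields

$$
\sqrt n(\hat\theta_n-\theta^*)=(J^\top J)^{-1}J^\top\sqrt n\big(\bar Y-F_N(\theta^*)\big)+o_p(1).
$$

The central limit theorem completes the proof. ∎

## References

J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3:1–8, 1981.

J. R. Blevins. Identifying restrictions for finite parameter continuous time models with discrete time data. *Econometric Theory*, 33:739–754, 2017.

N. Boullé, D. Halikias, S. E. Otto, and A. Townsend. One-shot identification of analytic systems. arXiv:2611.30470, 2026.

S. L. Brunton, J. L. Proctor, and J. N. Kutz. Discovering governing equations from data by sparse identification of nonlinear dynamical systems. *Proceedings of the National Academy of Sciences*, 113:3932–3937, 2016.

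A. Casarotti and M. Mella. From non-defectivity to identifiability. *Journal of the European Mathematical Society*, 25:913–931, 2023.

C. Casolo, S. Becker, and N. Kilbertus. Identifiability challenges in sparse linear ordinary differential equations. arXiv:2506.09816, 2025.

S. Chen, A. Shojaie, and D. M. Witten. Network reconstruction from high-dimensional ordinary differential equations. *Journal of the American Statistical Association*, 112:1697–1707, 2017.

R. Connelly. Generic global rigidity. *Discrete & Computational Geometry*, 33:549–563, 2005.

L. Gong. Identification and recovery of linear dynamics from partial trajectories. arXiv:2610.04455, 2026.

M. Petrica and I. Popescu. Generic local identifiability for ODE inverse problems from discrete observations. arXiv:2408.14616, 2024.

P. C. B. Phillips. The problem of identification in finite parameter continuous time models. *Journal of Econometrics*, 1:351–362, 1973.

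X. Qiu, T. Xu, B. Soltanalizadeh, and H. Wu. Identifiability analysis of linear ordinary differential equation systems with a single trajectory. *Applied Mathematics and Computation*, 430:127260, 2022.

H. Schaeffer, G. Tran, and R. Ward. Extracting sparse high-dimensional dynamics from limited data. *SIAM Journal on Applied Mathematics*, 78:3279–3295, 2018.

E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12:553–583, 2002.

S. Stanhope, J. E. Rubin, and D. Swigon. Identifiability of linear and linear-in-parameters dynamical systems from a single trajectory. *SIAM Journal on Applied Dynamical Systems*, 13:1792–1815, 2014.

Y. Wang, W. Huang, M. Gong, X. Geng, T. Liu, K. Zhang, and D. Tao. Identifiability and asymptotics in learning homogeneous linear ODE systems from discrete observations. *Journal of Machine Learning Research*, 25, 2024. arXiv:2210.05955.

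Z. Yue, J. Thunberg, and J. Gonçalves. Inverse problems for matrix exponential in system identification: system aliasing. arXiv:1605.06973, 2016a.

Z. Yue, J. Thunberg, L. Ljung, Y. Yuan, and J. Gonçalves. System aliasing in dynamic network reconstruction: issues on low sampling frequencies. arXiv:1605.08590, 2016b.
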